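\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pr}{\operatorname{pr}}

\title{Beyond Equal Surplus and Equal Ratio:\\
Single-Index Efficient Extension Operators\\ for Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An efficient extension operator turns benchmark solutions for TU-games into efficient solutions. Funaki, Koriyama and Nakada characterize the egalitarian and the proportional operator by equal treatment, equality for equal surplus, and an axiom under which a player's payoff depends only on her benchmark share and on the surplus or the ratio, respectively. For three or more players, we drop equal treatment and replace the surplus and the ratio by an unspecified continuous real index, which may vary with the benchmark. We determine all operators that remain, on every domain of benchmarks that meets a richness condition. The condition holds for the two domains of the earlier theorem, and also for the domain consisting of just the stand-alone value and the Banzhaf value. For sets of inefficient semivalues it is necessary as well as sufficient. Under additional requirements of symmetry, homogeneity, smoothness of the index and preservation of efficient allocations, only the egalitarian and the proportional operator are left.
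\end{abstract}

\section{Introduction}

\subsection{Motivation and overview}

A solution for cooperative games with transferable utility (TU-games) may measure individual contributions well and still hand out more or less than the grand coalition has. The Banzhaf value is the familiar example. Before such a benchmark can serve as an allocation, it has to be corrected. Egalitarian surplus sharing (ESS) adds a common amount to all shares, and proportional sharing (PS) multiplies all shares by a common factor.

\citet{FKN2025} treat the correction as an operator on solutions, and their main theorem characterizes ESS and PS. Two of their axioms, equal treatment and equality for equal surplus, are common to both characterizations. The third, which they call situational, compares different games. For ESS, it says that a player's payoff is determined by her benchmark share and the \emph{surplus}, that is, the worth of the grand coalition minus the benchmark total. For PS, the \emph{ratio} of these two numbers takes the place of the surplus.

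Two features limit the reach of this theorem. First, each situational axiom already names the statistic on which its operator is built. One does not learn why these two statistics should be used, or what others would yield. Second, the operator is defined on all solutions, or on all solutions with a positive total, and the proof passes through benchmarks that ignore the game. Players who hesitate between a few plausible benchmarks cannot appeal to it.

This paper removes both limitations when there are at least three players. We ask only that payoffs be determined by the own share and \emph{some} continuous real index of the game. The index may use the worths of all coalitions, and the indices of different benchmarks need not be related. We drop equal treatment, and we assume no continuity, monotonicity or boundedness of payoffs. The domain has to meet a richness condition, which two benchmarks can already satisfy.

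Our main result, Theorem \ref{thm:main}, lists all operators that satisfy this axiom and equality for equal surplus. If benchmark totals may have either sign, the operator multiplies all shares by a fixed constant and divides the remainder according to its size alone. If totals are positive, it pays a common rate on the shares plus lump sums, where the rate and the total lump sum move along a monotone path. The classification fails with two players, with one benchmark, with a two-dimensional index, and with a merely measurable index.

We draw three consequences for such domains. First, under a symmetry condition, the operator determines its index up to a monotone transformation. This gives the theorem of \citet{FKN2025} for $n\ge3$ with the surplus or the ratio prescribed for only one benchmark. Second, ESS and PS can be characterized jointly by axioms that mention neither statistic (Theorem \ref{thm:two}). Third, no proper convex combination of ESS and PS satisfies a situational axiom of this kind. Finally, we identify exactly the sets of inefficient semivalues on which the classification holds (Theorem \ref{thm:semi}).

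\subsection{Related literature}

The operator framework, the axiom of equality for equal surplus and the question we study come from \citet{FKN2025}. In their Section 6.1 they ask what other situational axioms would give, and they mention convex combinations and asymmetric operators. Theorem \ref{thm:main} and Corollary \ref{cor:convex} answer this question for axioms based on one continuous index. The surplus and ratio axioms originate with \citet{FK2025}, who work with a fixed benchmark. They also obtain weighted surplus sharing and shifted proportional division by relaxing equal treatment. In both papers the statistic is given in advance.

Outside TU-games, the closest work is \citet{Moulin1987}, who studies the division of a nonnegative surplus among agents with different opportunity costs. He shows that any three of separability, no advantageous reallocation, additivity and path independence leave only equal and proportional sharing, while each pair leaves an infinite family of compromises. The idea of characterizing the two methods jointly is his. Our symmetric operators, in particular the capped ones of Section \ref{sec:two}, are counterparts of his compromises, and we claim no novelty for their formulas. Awards that depend on the own claim and one common parameter also define the parametric rules of \citet{Young1987}. There the awards are symmetric, continuous and monotone in the parameter. Here none of this is assumed, and the index is a function of the whole game.

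It is well known that dependence on the own share and on aggregates leads to Cauchy's equation; see \citet{Moulin1987}, \citet{JMS2007} and \citet{Casajus2015}. \citet{FKN2025} use this argument too, and so does the first step of our main lemma. It leaves an arbitrary additive function for each value of the aggregates. Our technical contribution is to show that one continuous index makes these functions linear and ties them together, and that two benchmarks suffice for the argument. Continuity serves the same purpose as the regularity conditions of \citet{MR1974}: it prevents two numbers from being encoded in one. For semivalues we follow \citet{DNW1981}. The role of sums of adjacent weights in their additive normalization was observed by \citet{RVZ1998}.

Section \ref{sec:prelim} fixes notation and recalls the earlier theorem. Section \ref{sec:main} contains the classification. Section \ref{sec:two} applies it to ESS and PS, and Section \ref{sec:semi} to semivalues. Section \ref{sec:disc} discusses two players and the limits of the analysis, and Section \ref{sec:concl} concludes. Proofs are collected in the Appendix.

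\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$. We assume $n\ge3$ unless stated otherwise. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. The set $\V^N$ of games carries the Euclidean topology, and $\V^N_+=\{v\in\V^N\mid\sum_{k\in N}v(\{k\})>0\}$. For $x\in\R^n$ we write $x_N=\sum_{k\in N}x_k$, and likewise for vector-valued functions. The $i$th unit vector is $\one_i$, the vector of ones is $\one$, and $\|\cdot\|$ is the maximum norm.

We treat two cases in parallel, according to the set $T$ of admissible benchmark totals. In the \emph{unrestricted case} $T=\R$, and in the \emph{positive case} $T=(0,\infty)$. Put $X=\{x\in\R^n\mid x_N\in T\}$. A \emph{benchmark} is a function $f:\V_f\to X$ on a nonempty set $\V_f\subseteq\V^N$, and a \emph{domain} $\D$ is a set of benchmarks. The domain $\F$ consists of all benchmarks on $\V^N$ in the unrestricted case. The domain $\F_+$ consists of all benchmarks on $\V^N_+$ in the positive case.

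A benchmark is \emph{linear} if it is the restriction of a linear map $\psi:\V^N\to\R^n$ to $\{v\mid\psi_N(v)\in T\}$. An example is the stand-alone benchmark $f^0_i(v)=v(\{i\})$, which belongs to $\F$ or to $\F_+$ according to the case.

An \emph{efficient extension operator} on $\D$ assigns to each $f\in\D$ a function $\Phi(f):\V_f\to\R^n$ with $\sum_{i\in N}\Phi_i(f)(v)=v(N)$ for all $v\in\V_f$. The two standard examples, the second for the positive case only, are
\[
ESS_i(f)(v)=f_i(v)+\frac{v(N)-f_N(v)}{n},
\qquad
PS_i(f)(v)=\frac{v(N)}{f_N(v)}\,f_i(v).
\]
Of the following axioms, the first two concern an operator $\Phi$ and the last two a solution $\varphi:\V_f\to\R^n$.

\begin{itemize}
\item[] \textbf{Equal treatment (ET):} If $f\in\D$ and the functions $f_i$ and $f_j$ coincide, then so do $\Phi_i(f)$ and $\Phi_j(f)$.

\item[] \textbf{Equality for equal surplus (EES):} Let $f,g\in\D$, $v\in\V_f\cap\V_g$ and $i\in N$. If $f_i(v)=g_i(v)$ and $f_N(v)=g_N(v)$, then $\Phi_i(f)(v)=\Phi_i(g)(v)$.

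\item[] \textbf{$f$-Individualistic property for equal surplus ($f$-IES):} Let $v,w\in\V_f$ and $i\in N$. If $f_i(v)=f_i(w)$ and $v(N)-f_N(v)=w(N)-f_N(w)$, then $\varphi_i(v)=\varphi_i(w)$.

\item[] \textbf{$f$-Individualistic property for equal ratio ($f$-IER):} In the positive case, let $v,w\in\V_f$ and $i\in N$. If $f_i(v)=f_i(w)$ and $v(N)/f_N(v)=w(N)/f_N(w)$, then $\varphi_i(v)=\varphi_i(w)$.
\end{itemize}

\begin{theorem}[{\citealt[Theorem 2]{FKN2025}}]\label{thm:FKN}
ESS is the only efficient extension operator on $\F$ that satisfies (ET) and (EES) and for which every $\Phi(f)$ satisfies ($f$-IES). The same is true of PS on $\F_+$, with ($f$-IER) in place of ($f$-IES).\footnote{The original statement takes $\F_+$ also as the codomain of the second operator. We leave the output unrestricted, because an efficient solution has total $v(N)$, which need not be positive on $\V^N_+$.}
\end{theorem}

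Our proofs do not rely on Theorem \ref{thm:FKN}.

\section{Single-index extension operators}\label{sec:main}

The two situational axioms have the same form: one number is announced publicly, and each player can then compute her payoff from her own share. We keep this form and leave the number unspecified.

\begin{itemize}
\item[] \textbf{$f$-Individualistic property for an equal index ($f$-IEI):} There is a continuous function $\sigma:\V_f\to\R$ such that, for all $v,w\in\V_f$ and $i\in N$,
\[
f_i(v)=f_i(w)\ \text{ and }\ \sigma(v)=\sigma(w)
\quad\Longrightarrow\quad
\varphi_i(v)=\varphi_i(w).
\]
\end{itemize}

We call such a $\sigma$ an \emph{index} for $\varphi$. The axiom will be imposed only for continuous benchmarks, for which it follows from ($f$-IES) and also from ($f$-IER).

We next describe the domains. For a benchmark $f$, define $\pi_f:\V_f\to X\times\R$ by $\pi_f(v)=(f(v),v(N))$.

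\begin{definition}
A benchmark $f$ is \emph{regular} if $\pi_f$ is continuous, open and onto, and each set $\pi_f^{-1}(x,e)$ is connected. Two regular benchmarks $f,g$ are \emph{independent} if, for all $e\in\R$ and $x,y\in X$ with $x_N=y_N$, some $v\in\V_f\cap\V_g$ satisfies
\[
f(v)=x,\qquad g(v)=y,\qquad v(N)=e.
\]
They \emph{overlap} if such a game exists whenever $x=y$.
\end{definition}

A surjective linear map is open and has affine fibers. Hence the linear benchmark given by $\psi$ is regular as soon as $v\mapsto(\psi(v),v(N))$ has rank $n+1$.

\begin{definition}
A set $\cR\subseteq\D$ of regular benchmarks is a \emph{test set} for $\D$ if:
\begin{itemize}
\item[(R1)] $\cR$ contains two independent benchmarks;
\item[(R2)] any two members of $\cR$ are joined by a finite sequence in $\cR$ whose consecutive terms overlap;
\item[(R3)] for all $f\in\D$ and $v\in\V_f$, there is $g\in\cR$ with $v\in\V_g$ and $g(v)=f(v)$.
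\end{itemize}
\end{definition}

Our richness condition is that $\D$ has a test set. A domain consisting of two independent benchmarks is a test set for itself. The domains of Theorem \ref{thm:FKN} are covered as well.

\begin{lemma}\label{lem:full}
Each of $\F$ and $\F_+$ has a test set that contains $f^0$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $\cR$ be a test set for $\D$, and let $\Phi$ be an efficient extension operator on $\D$. Then $\Phi$ satisfies (EES) and $\Phi(f)$ satisfies ($f$-IEI) for every $f\in\cR$ if and only if $\Phi$ has the following form.
\begin{itemize}
\item[(1)] In the unrestricted case, there are $\alpha\in\R$ and $\beta:\R\to\R^n$, with $\beta_N(s)=s$ for all $s$, such that for all $f\in\D$, $v\in\V_f$ and $i\in N$,
\[
\Phi_i(f)(v)=\alpha f_i(v)+\beta_i\bigl(v(N)-\alpha f_N(v)\bigr).
\]
\item[(2)] In the positive case, there are $a:\R\to\R$ and $\beta:\R\to\R^n$, with $a$ and $b:=\beta_N$ nondecreasing and $a(\lambda)+b(\lambda)=\lambda$ for all $\lambda$, such that for all $f\in\D$, $v\in\V_f$ and $i\in N$,
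\[
\Phi_i(f)(v)=a(\lambda)f_i(v)+\beta_i(\lambda),
\]
where $\lambda$ is the unique solution of $a(\lambda)f_N(v)+b(\lambda)=v(N)$.
\end{itemize}
\end{theorem}

In part (2), $a(\lambda)$ is a rate of return on benchmark shares and $b(\lambda)$ is the amount paid in lump sums. The pair $(a,b)$ traces a monotone path in the plane, and the identity $a(\lambda)+b(\lambda)=\lambda$ fixes its parametrization. ESS follows the line $a=1$, and PS follows the line $b=0$. The split of $b(\lambda)$ among the players may depend on $\lambda$ in any way, even a nonmeasurable one. The rate and the total lump sum, by contrast, are necessarily continuous.

The proof is in Appendix \ref{app:main}; here is the idea. The test set reduces $\Phi$ to a single function $G(x,e)$ of the share vector $x$ and the worth $e=v(N)$. For a fixed total $t=x_N$ and a fixed $e$, (EES) makes each payoff an additive function of the own share plus a constant. We then find a point at which each of two players can vary her share within a level set of the index. Combining the two variations shows that the additive function is linear. It also shows that the payoff schedule is unchanged along a short segment through $(t,e)$, whose slope is the rate of return. A comparison of antipodal points shows that this slope is continuous in $(t,e)$, so the segments extend to lines across $T\times\R$. Distinct lines cannot meet there. In the whole plane they must be parallel, which gives (1). In the half-plane their slopes and intercepts must be ordered alike, which gives (2).

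Two examples show that the hypotheses are needed.

\begin{example}\label{ex:exp}
In either case, let
\[
\Psi_i(f)(v)=f_i(v)+\frac{\exp f_i(v)}{\sum_{k\in N}\exp f_k(v)}\bigl(v(N)-f_N(v)\bigr).
\]
For continuous $f$, the function $(v(N)-f_N(v))/\sum_k\exp f_k(v)$ is an index for $\Psi(f)$. When $f(v)=(y,1-y,0,\dots,0)$ and $v(N)=2$, the difference $\Psi_1(f)(v)-y$ is a bounded and nonconstant function of $y$, so it is not affine. Hence $\Psi$ does not have the form in Theorem \ref{thm:main} on any domain containing a regular benchmark, and (EES) cannot be dropped.

The operator $\Psi$ does satisfy (EES) if $\D$ is a singleton, so (R1) cannot be dropped. It also satisfies (EES) if $n=2$, since $f_i(v)$ and $f_N(v)$ then determine $f(v)$. For two players, the classification therefore fails even on $\F$ and $\F_+$.
\end{example}

\begin{example}\label{ex:twoindices}
In either case, let
\[
\Phi_i(f)(v)=\frac{v(N)}{n}+v(N)\Bigl(f_i(v)-\frac{f_N(v)}{n}\Bigr)
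\]
on a domain with a test set. This operator is efficient and satisfies (EES). It does not have form (1), since its rate $v(N)$ is not constant. It does not have form (2) either: its values at $f_N(v)=1$ would force it to be PS, from which it differs at $f_N(v)=2$. Thus ($f$-IEI) cannot be dropped.

Each payoff here is determined by the own share and the pair $(f_N(v),v(N))$. So the theorem fails for continuous indices with values in $\R^2$. Composing the pair with a Borel injection of $\R^2$ into $\R$ shows that it fails for measurable real indices too.
\end{example}

\section{Egalitarian and proportional sharing}\label{sec:two}

\subsection{Identifying the index}

On small domains (ET) may be vacuous, because the functions $f_i$ and $f_j$ rarely coincide. We use the following condition instead.

\begin{itemize}
\item[] \textbf{Equal division for equal shares (EDS):} If $f\in\D$, $v\in\V_f$ and $f_1(v)=\dots=f_n(v)$, then $\Phi_i(f)(v)=v(N)/n$ for all $i\in N$.
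\end{itemize}

On $\F$ and $\F_+$, (ET) and (EES) imply (EDS): compare $f$ at $v$ with the constant benchmark whose value is $f(v)$.

\begin{proposition}\label{prop:index}
In the setting of Theorem \ref{thm:main}, let $\Phi$ have form (1) or (2). Then $\Phi$ satisfies (EDS) if and only if $\beta_i=\beta_N/n$ for all $i$. In that event, for $f\in\cR$, every index for $\Phi(f)$ is a continuous and strictly monotone transformation of $v(N)-\alpha f_N(v)$ in case (1), and of $\lambda$ in case (2).
\end{proposition}

As a result, it suffices to name the index for a single benchmark.

\begin{corollary}\label{cor:FKN}
Let $n\ge3$ and let $\cR$ be a test set for $\D$. ESS is the only efficient extension operator on $\D$ that satisfies (EES) and (EDS) and for which $\Phi(f)$ satisfies ($f$-IEI) for every $f\in\cR$ and ($f$-IES) for at least one $f\in\cR$. In the positive case, the same is true of PS with ($f$-IER) in place of ($f$-IES).
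\end{corollary}

By Lemma \ref{lem:full}, this contains Theorem \ref{thm:FKN} for $n\ge3$. One might hope to obtain mixtures of ESS and PS from a statistic intermediate between the surplus and the ratio. No continuous statistic does this.

\begin{corollary}\label{cor:convex}
In the positive case with $n\ge3$, let $f$ be regular and $0<\theta<1$. Then $\theta\,ESS(f)+(1-\theta)PS(f)$ violates ($f$-IEI).
\end{corollary}

\subsection{A joint characterization}

We now avoid naming the index altogether. The first axiom below concerns the operator, and the second a solution $\varphi$ defined on a cone of games.

\begin{itemize}
\item[] \textbf{Preservation of efficient allocations (PE):} If $f\in\D$, $v\in\V_f$ and $f_N(v)=v(N)$, then $\Phi(f)(v)=f(v)$.

\item[] \textbf{Homogeneity (H):} $\varphi(kv)=k\varphi(v)$ for all games $v$ in the cone and all $k>0$.
\end{itemize}

An index on an open set of games is called \emph{smooth} if it is differentiable and its derivative is nowhere zero. For a nonempty closed interval $I\subseteq\R$, let $\pr_I(y)$ be the point of $I$ nearest to $y$. In the positive case, the \emph{capped proportional operator} $\Phi^I$ is
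\[
\Phi^I_i(f)(v)=r f_i(v)+\frac{v(N)-r f_N(v)}{n},
\qquad r=\pr_I\Bigl(\frac{v(N)}{f_N(v)}\Bigr).
\]
It shares proportionally while the ratio lies in $I$, and it divides any further gain or loss equally. Thus $\Phi^{\{1\}}=ESS$ and $\Phi^{\R}=PS$.

\begin{theorem}\label{thm:two}
Let $n\ge3$ and let $\cR$ be a test set for $\D$. Consider the efficient extension operators $\Phi$ on $\D$ that satisfy (EES), (EDS) and (PE) and for which $\Phi(f)$ satisfies ($f$-IEI) for every $f\in\cR$.
\begin{itemize}
\item[(1)] In the unrestricted case, ESS is the only such operator.
\item[(2)] In the positive case, let $f^*\in\cR$ be linear. The operators in this class for which $\Phi(f^*)$ satisfies (H) are exactly the operators $\Phi^I$ with $1\in I$.
\item[(3)] Among the operators in (2), ESS and PS are exactly those for which $\Phi(f^*)$ has a smooth index.
\end{itemize}
\end{theorem}

By Lemma \ref{lem:full}, parts (2) and (3) apply to $\F_+$ with $f^*=f^0$. Together with Proposition \ref{prop:index}, part (3) derives the surplus and the ratio, which Theorem \ref{thm:FKN} takes as given. The proofs for this section are in Appendix \ref{app:two}.

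\section{Efficient extension of semivalues}\label{sec:semi}

A \emph{semivalue} is a solution
\[
\psi^p_i(v)=\sum_{S\subseteq N\setminus\{i\}}p_{|S|}\bigl(v(S\cup\{i\})-v(S)\bigr),
\]
where $p_0,\dots,p_{n-1}\ge0$ and $\sum_{k=0}^{n-1}\binom{n-1}{k}p_k=1$. The stand-alone value has $p=(1,0,\dots,0)$, and the Banzhaf value has $p_k=2^{1-n}$. The Shapley value has $\binom{n-1}{k}p_k=1/n$ and is the only efficient semivalue. For sets of the remaining semivalues, our richness condition is exactly what the classification requires.

\begin{theorem}\label{thm:semi}
Let $n\ge3$, and let $\mathcal{S}$ be a nonempty set of semivalues that does not contain the Shapley value. In either the unrestricted or the positive case, let $\D$ be the set of linear benchmarks given by $\mathcal{S}$. The following are equivalent.
\begin{itemize}
\item[(1)] Every efficient extension operator $\Phi$ on $\D$ that satisfies (EES), and for which every $\Phi(f)$ satisfies ($f$-IEI), has the form in Theorem \ref{thm:main}.
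\item[(2)] $\D$ is a test set for itself.
\item[(3)] The members of $\mathcal{S}$ do not all have the same ESS extension on $\V^N$, and they do not all lie on one straight line through the Shapley value.
\end{itemize}
These conditions hold whenever $\mathcal{S}$ contains the stand-alone value and the Banzhaf value.
\end{theorem}

The proof is in Appendix \ref{app:semi}. To illustrate, suppose that the players consider only the stand-alone value and the Banzhaf value, each on the games where its total is positive. Under the axioms of Theorem \ref{thm:two}(3), they must normalize both additively or both multiplicatively. Theorem \ref{thm:FKN} does not cover this situation. Indeed, the Banzhaf value is not a member of $\F_+$, since its total is negative at some games in $\V^N_+$.

\section{Discussions}\label{sec:disc}

\subsection{Two players, and weakening the other axiom}

So far we have kept (EES) and weakened the situational axiom. One can instead keep the situational axiom and weaken (EES) to the following condition. This is much easier, and it works for two players as well.

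\begin{itemize}
\item[] \textbf{Locality (L):} If $f,g\in\D$, $v\in\V_f\cap\V_g$ and $f(v)=g(v)$, then $\Phi(f)(v)=\Phi(g)(v)$.
\end{itemize}

\begin{proposition}\label{prop:local}
Let $n\ge2$. Theorem \ref{thm:FKN} remains true if (EES) is replaced by (L).
\end{proposition}

The proof is in Appendix \ref{app:disc}. The two weakenings cannot be combined, because the operator of Example \ref{ex:exp} satisfies (L) and (ET).

\subsection{Smaller classes of games}

Regularity requires every share vector in $X$ to occur together with every worth of the grand coalition. In particular, individual shares may be negative, as they may in $\F$ and $\F_+$. Our theorems therefore make no claim about operators defined only on monotone or simple games. Nor do we claim that a test set is necessary for domains other than those of Theorem \ref{thm:semi}.

\section{Concluding remarks}\label{sec:concl}

With three or more players and a domain that has a test set, much of the force of the surplus and ratio axioms comes from the fact that each uses one continuous number. Together with (EES), this fact alone makes payoffs affine in the benchmark shares and confines the coefficients to a monotone path. Symmetry, preservation of efficient allocations, homogeneity and a smooth index then leave only egalitarian and proportional sharing. Whether a similar classification holds on the class of monotone games remains open.

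\bigskip
\begin{center}
\Large\textbf{Appendix}
\end{center}

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:full}]
Since $n\ge3$, the $2n+1$ coalitions $\{i\}$, $N\setminus\{i\}$ and $N$ are distinct. Listing their worths first identifies $\V^N$ in the unrestricted case, and $\V^N_+$ in the positive case, with $X\times\R^n\times\R\times\R^{2^n-2n-2}$. The set $X$ is homeomorphic to $\R^n$. For each homeomorphism $\chi:\R^n\to X$, put
\[
f^\chi(v)=\chi\bigl((v(N\setminus\{i\}))_{i\in N}\bigr).
\]
Let $\cR$ consist of $f^0$ and all $f^\chi$. For each $f\in\cR$, the map $\pi_f$ is a coordinate projection of the product above followed by a homeomorphism, so $f$ is regular. Each $f^\chi$ is independent of $f^0$, because $f^0(v)$, $f^\chi(v)$ and $v(N)$ depend on disjoint sets of coordinates. This gives (R1) and (R2). By composing $\chi$ with a translation of $\R^n$, we can make $f^\chi$ take any prescribed value in $X$ at any prescribed game. This gives (R3).
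\end{proof}

The proof of Theorem \ref{thm:main} rests on two lemmas. The first shows that an index can use only the shares and the worth of the grand coalition.

\begin{lemma}\label{lem:reduce}
Let $f$ be regular, let $\varphi:\V_f\to\R^n$ be efficient, and let $\sigma$ be an index for $\varphi$. Then $\varphi=G\circ\pi_f$ and $\sigma=\tau\circ\pi_f$ for some $G:X\times\R\to\R^n$ and some continuous $\tau:X\times\R\to\R$. These functions satisfy
\begin{align}
&G_N(x,e)=e, \label{eq:eff}\\
&G_i(x,e)=G_i(y,e')\quad\text{whenever } x_i=y_i \text{ and } \tau(x,e)=\tau(y,e'). \label{eq:ind}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $\sigma$ is not constant on $Q=\pi_f^{-1}(x,e)$. As $Q$ is connected, $\sigma(Q)$ contains a nonempty open interval $J$. The set $\pi_f(\sigma^{-1}(J))$ is open and contains $(x,e)$, so it contains some $(x,e')$ with $e'\ne e$. Hence there are $v\in Q$ and $w\in\pi_f^{-1}(x,e')$ with $\sigma(v)=\sigma(w)$. Then $\varphi(v)=\varphi(w)$, and efficiency gives $e=e'$, a contradiction.

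Thus $\sigma$ is constant on every fiber of $\pi_f$, and therefore so is $\varphi$. Since $\pi_f$ is onto, this defines $\tau$ and $G$, and \eqref{eq:eff} and \eqref{eq:ind} follow. For open $O\subseteq\R$, the set $\tau^{-1}(O)=\pi_f(\sigma^{-1}(O))$ is open. So $\tau$ is continuous.
\end{proof}

\begin{lemma}\label{lem:core}
Let $n\ge3$. Suppose that $G:X\times\R\to\R^n$ and a continuous $\tau:X\times\R\to\R$ satisfy \eqref{eq:eff}, \eqref{eq:ind} and
\begin{equation}\label{eq:dec}
G_i(x,e)=G_i(y,e)\quad\text{whenever } x_i=y_i \text{ and } x_N=y_N.
\end{equation}
Then there are $a:\R\to\R$ and $\beta:\R\to\R^n$ such that, with $b=\beta_N$ and $\ell_\lambda(t)=a(\lambda)t+b(\lambda)$, the following hold.
\begin{itemize}
\item[(i)] $a(\lambda)+b(\lambda)=\lambda$ for all $\lambda$. For each $(t,e)\in T\times\R$, the equation $\ell_\lambda(t)=e$ has a unique solution $\lambda=\Lambda(t,e)$.
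\item[(ii)] $G_i(x,e)=a(\lambda)x_i+\beta_i(\lambda)$, where $\lambda=\Lambda(x_N,e)$.
\item[(iii)] If $T=\R$, then $a$ is constant. If $T=(0,\infty)$, then $a$ and $b$ are nondecreasing.
\end{itemize}
\end{lemma}

\begin{proof}
For $t\in T$, let $H_t=\{x\in\R^n\mid x_N=t\}\subseteq X$. By \eqref{eq:eff} and \eqref{eq:ind}, the continuous function $\tau(x,\cdot)$ is injective, hence strictly monotone. So $\tau(x,e)$ lies strictly between $\tau(x,e-\varepsilon)$ and $\tau(x,e+\varepsilon)$ for every $\varepsilon>0$. Continuity and the intermediate value theorem yield the following solvability property.

\begin{itemize}
\item[(S)] For all $(x,e)\in X\times\R$ and $\varepsilon>0$, there is $\eta>0$ such that, if $\|z-x\|<\eta$ and $|c-\tau(x,e)|<\eta$, then $z\in X$ and $\tau(z,e')=c$ for some $e'$ with $|e'-e|<\varepsilon$.
\end{itemize}

\noindent\emph{Step 1: an additive representation.}
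Fix $(t,e)\in T\times\R$. By \eqref{eq:dec}, there are functions $h_i:\R\to\R$ with $G_i(x,e)=h_i(x_i)$ on $H_t$. Take distinct players $i,j,l$. Apply \eqref{eq:eff} to the vectors whose coordinates $i,j,l$ are $(y,y',t-y-y')$ and $(y+y',0,t-y-y')$, all other coordinates being zero. This gives
\[
h_i(y)+h_j(y')=h_i(y+y')+h_j(0)\qquad\text{for all } y,y'\in\R.
\]
Setting $y=0$ shows that $A^{t,e}:=h_i-h_i(0)$ does not depend on $i$. The equation then says that $A^{t,e}$ is additive. With $\hat\beta_i(t,e)=h_i(0)$, we have
\begin{equation}\label{eq:add}
G_i(x,e)=A^{t,e}(x_i)+\hat\beta_i(t,e)\quad\text{on } H_t,
\qquad A^{t,e}(t)+\hat\beta_N(t,e)=e.
\end{equation}
From \eqref{eq:ind} and \eqref{eq:add} we obtain a mixing property, whose second equation is the sum of the first over all players.

\begin{itemize}
\item[(M)] Let $z\in X$ and $\tau(z,e')=c$. Suppose that for each $k\in N$ there is $x^k\in H_t$ with $x^k_k=z_k$ and $\tau(x^k,e)=c$. Then
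\[
G_k(z,e')=A^{t,e}(z_k)+\hat\beta_k(t,e)\ \text{ for all } k,
\qquad e'=e+A^{t,e}(z_N-t).
\]
\end{itemize}

\noindent\emph{Step 2: a point with two free players.}
Keep $(t,e)$ fixed, and let $\kappa$ be the restriction of $\tau(\cdot,e)$ to $H_t$. Call player $i$ \emph{free} at $x\in H_t$ if, for every $y$ sufficiently close to $0$, there is $x'\in H_t$ with $x'_i=x_i+y$ and $\kappa(x')=\kappa(x)$.

Let $i\ne j$, and let $O$ be a nonempty open subset of $H_t$. We claim that $O$ has a nonempty open subset $O'$ such that $i$ is free throughout $O'$ or $j$ is free throughout $O'$. Shrinking $O$, we may assume that it is convex. Choose a third player $l$ and put $u=\one_j-\one_l$. If $\kappa$ is constant on every segment in $O$ parallel to $u$, then $j$ is free throughout $O$. Otherwise, by the intermediate value theorem, there are $r,r'\in\R$ for which the open set
\[
O'=\{x\in O\mid \kappa(x+ru)<\kappa(x)<\kappa(x+r'u)\}
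\]
is nonempty. Let $x\in O'$ and $\tilde x=x+y(\one_i-\one_l)$. For small $|y|$ we have $\kappa(\tilde x+ru)<\kappa(x)<\kappa(\tilde x+r'u)$. So $\kappa$ takes the value $\kappa(x)$ on the segment from $\tilde x+ru$ to $\tilde x+r'u$. All points of this segment have $i$th coordinate $x_i+y$. Thus $i$ is free at $x$, and the claim follows.

Apply the claim to $H_t$ and players $1,2$. One of them is free on a nonempty open set. Apply the claim again to that set, with the other of the two and player $3$. We obtain a point of $H_t$ at which two distinct players are free.

\medskip\noindent\emph{Step 3: linearity and local invariance.}
Let $i\neq j$ be free at $x\in H_t$, put $c=\tau(x,e)$, and let $\varepsilon>0$. For $y,y'$ sufficiently close to $0$, put $z=x+y\one_i+y'\one_j$. By (S), $\tau(z,e')=c$ for some $e'$ with $|e'-e|<\varepsilon$. The hypothesis of (M) holds: freeness supplies $x^i$ and $x^j$, and $x^k=x$ serves for the other players. Hence
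\[
e'-e=A^{t,e}(y+y').
\]
Taking $y'=0$ shows that $A^{t,e}$ is continuous at $0$. Being additive, it is linear, say $A^{t,e}(y)=\hat a(t,e)\,y$.

Write $\alpha=\hat a(t,e)$. For all $y,y'$ sufficiently close to $0$, (M) now gives
\[
G_k\bigl(z,\,e+\alpha(y+y')\bigr)=\alpha z_k+\hat\beta_k(t,e)\qquad\text{for all } k\in N.
\]
Use this with $(y,y')=(\delta,0)$ and with $(y,y')=(0,\delta)$, where $\delta\ne0$ is small. Both vectors $z$ lie in $H_{t+\delta}$, and their $i$th coordinates differ. Since $(t,e)$ was arbitrary, $A^{t+\delta,e+\alpha\delta}$ is linear too. Comparison with \eqref{eq:add} at $(t+\delta,e+\alpha\delta)$ shows first that $\hat a(t+\delta,e+\alpha\delta)=\alpha$, and then that $\hat\beta(t+\delta,e+\alpha\delta)=\hat\beta(t,e)$. With $P=(\hat a,\hat\beta)$, we have proved that, for every $(t,e)\in T\times\R$,
\begin{equation}\label{eq:local}
P\bigl(t+\delta,\,e+\hat a(t,e)\delta\bigr)=P(t,e)\qquad\text{for all $\delta$ sufficiently close to $0$}.
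\end{equation}

\medskip\noindent\emph{Step 4: $\hat a$ is continuous.}
Let $(t_m,e_m)\to(t,e)$ in $T\times\R$. It suffices to show that every such sequence has a subsequence along which $\hat a(t_m,e_m)\to\hat a(t,e)$. Fix $x\in H_t$, and take $\eta$ from (S) at $(x,e)$ with $\varepsilon=1$. Choose $0<\rho<\eta/2$ such that $|\tau(z,\tilde e)-\tau(x,e)|<\eta$ whenever $\|z-x\|\le2\rho$ and $|\tilde e-e|\le\rho$. We may assume that $|t_m-t|\le\rho$ and $|e_m-e|\le\rho$ for all $m$. Put $x^m=x+(t_m-t)\one_1\in H_{t_m}$.

The set $K=\{u\in\R^n\mid u_N=0,\ \|u\|=\rho\}$ is compact and symmetric, and it is connected because $n\ge3$. The continuous odd function
\[
u\mapsto\tau(x^m+u,e_m)-\tau(x^m-u,e_m)
\]
therefore vanishes at some $u^m\in K$. Passing to a subsequence, let $u^m\to u\in K$, and choose $l$ with $u_l\ne0$. Put $z^m=x^m-u^m+2u^m_l\one_l$. This vector takes its $l$th coordinate from $x^m+u^m$ and its other coordinates from $x^m-u^m$. All three vectors are within $2\rho$ of $x$. By (S), there is $e'_m\in(e-1,e+1)$ with
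\begin{equation}\label{eq:anti}
\tau(z^m,e'_m)=\tau(x^m+u^m,e_m)=\tau(x^m-u^m,e_m).
\end{equation}
By (M) at $(t_m,e_m)$, we have $e'_m=e_m+2u^m_l\,\hat a(t_m,e_m)$.

Pass to a further subsequence with $e'_m\to e'$. Taking limits in \eqref{eq:anti} gives
\[
\tau(x-u+2u_l\one_l,e')=\tau(x+u,e)=\tau(x-u,e).
\]
By (M) at $(t,e)$, we have $e'=e+2u_l\,\hat a(t,e)$. Since $u_l\ne0$, it follows that $\hat a(t_m,e_m)\to\hat a(t,e)$ along the subsequence.

\medskip\noindent\emph{Step 5: global invariance.}
Fix $(t,e)$, and let $L(s)=e+\hat a(t,e)(s-t)$. The set
\[
U=\{s\in T\mid P(s,L(s))=P(t,e)\}
\]
contains $t$ and is open by \eqref{eq:local}. Let $s^*\in T$ lie in its closure. By Step 4, $\hat a(s^*,L(s^*))=\hat a(t,e)$. So \eqref{eq:local}, applied at $(s^*,L(s^*))$, says that $P(s,L(s))$ is constant for $s$ near $s^*$. Some such $s$ lies in $U$, hence $s^*\in U$. As $T$ is connected, $U=T$.

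\medskip\noindent\emph{Step 6: conclusion.}
Define $(a(\lambda),\beta(\lambda))=P(1,\lambda)$. By \eqref{eq:add}, $a(\lambda)+b(\lambda)=\lambda$. Step 5 at $(1,\lambda)$ gives
\begin{equation}\label{eq:line}
P(t,\ell_\lambda(t))=(a(\lambda),\beta(\lambda))\qquad\text{for all } t\in T.
\end{equation}
Given $(t,e)$, put $\lambda=e+\hat a(t,e)(1-t)$. Step 5 at $(t,e)$ gives $P(1,\lambda)=P(t,e)$, so $\ell_\lambda(t)=e$ by \eqref{eq:add}. If also $\ell_\mu(t)=e$, then \eqref{eq:line} gives $a(\mu)=a(\lambda)$ and $b(\mu)=b(\lambda)$, whence $\mu=\lambda$. This proves (i), and (ii) follows from \eqref{eq:add} and \eqref{eq:line}.

Finally, let $\lambda<\mu$. The affine function $\ell_\mu-\ell_\lambda$ is positive at $t=1$ and has no zero in $T$. If $T=\R$, its slope $a(\mu)-a(\lambda)$ must vanish. If $T=(0,\infty)$, its slope and its intercept $b(\mu)-b(\lambda)$ must both be nonnegative. This proves (iii).
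\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\Phi$ satisfies the axioms. By Lemma \ref{lem:reduce}, $\Phi(f)=G^f\circ\pi_f$ for each $f\in\cR$. If $f,g\in\cR$ overlap, then each $(x,e)$ equals $\pi_f(v)=\pi_g(v)$ for some $v$, and (EES) gives $G^f(x,e)=G^g(x,e)$. By (R2), all $G^f$ are one function $G$. Applying (EES) to the independent pair in (R1) gives \eqref{eq:dec}. Any member of $\cR$ supplies a continuous $\tau$ satisfying \eqref{eq:ind}, so Lemma \ref{lem:core} applies to $G$. By (R3) and (EES),
\[
\Phi(f)(v)=G(f(v),v(N))\qquad\text{for all } f\in\D \text{ and } v\in\V_f.
\]
In the positive case this is form (2). In the unrestricted case $a$ is a constant $\alpha$, and $\Lambda(t,e)=e-\alpha t+\alpha$. Replacing $\beta$ by $s\mapsto\beta(s+\alpha)$ gives form (1).

Conversely, an operator of form (1) is efficient and satisfies (EES), and $v(N)-\alpha f_N(v)$ is an index for every continuous $f$. Now let $a$ and $\beta$ be as in (2). The functions $a$ and $b$ are nondecreasing and sum to the identity, so they are continuous, and
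\[
\ell_\mu(t)-\ell_\lambda(t)\ge\min\{1,t\}(\mu-\lambda)\qquad\text{for } \mu\ge\lambda \text{ and } t>0.
\]
Hence $\ell_\lambda(t)=e$ has exactly one solution $\Lambda(t,e)$. For $\lambda=\Lambda(t,e)$ and $\mu=\Lambda(t',e')$,
\[
\min\{1,t'\}\,|\mu-\lambda|\le|\ell_\mu(t')-\ell_\lambda(t')|=|e'-e-a(\lambda)(t'-t)|,
\]
so $\Lambda$ is continuous. The operator is therefore well defined, it is efficient and satisfies (EES), and $\Lambda(f_N(v),v(N))$ is an index for every continuous $f$.
\end{proof}

\section{Proofs in Section \ref{sec:two}}\label{app:two}

We use the notation $G$, $a$, $\beta$, $b$, $\ell_\lambda$ and $\Lambda$ of Lemma \ref{lem:core} in both cases. In the unrestricted case, $\Lambda(t,e)$ differs from $e-\alpha t$ by a constant. Note that $\Lambda(1,\lambda)=\lambda$.

\begin{proof}[Proof of Proposition \ref{prop:index}]
If $\beta_i=b/n$ for all $i$, then (EDS) clearly holds. Conversely, apply (EDS) to $f\in\cR$ at a game with $\pi_f(v)=(\one/n,\lambda)$. This gives $\beta_i(\lambda)=b(\lambda)/n$.

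Now let $\sigma$ be an index for $\Phi(f)$, and write $\sigma=\tau\circ\pi_f$ as in Lemma \ref{lem:reduce}. Fix $\lambda$, and put $\omega(x)=\tau(x,\ell_\lambda(x_N))$ for $x\in X$. We show that the continuous function $\omega$ is constant.

Fix a player $l$ and a vector $x\in X$ such that $x_i\ne x_j$ for some $i,j\ne l$. For small $|y|$, (S) gives $e'$ with $\tau(x+y\one_l,e')=\omega(x)$. Let $\mu=\Lambda(x_N+y,e')$. By \eqref{eq:ind},
\[
a(\mu)x_k+b(\mu)/n=a(\lambda)x_k+b(\lambda)/n\qquad\text{for } k=i,j.
\]
So $a(\mu)=a(\lambda)$ and $b(\mu)=b(\lambda)$, whence $\mu=\lambda$. Thus $e'=\ell_\lambda(x_N+y)$ and $\omega(x+y\one_l)=\omega(x)$. The same argument applies at every point of the ray $\{x+y\one_l\mid y\ge0\}$, so $\omega$ is constant on this ray.

The vectors $x$ just considered are dense in $X$, since $n\ge3$. By continuity, $\omega(x+y\one_l)=\omega(x)$ for all $x\in X$, $l\in N$ and $y\ge0$. Any two points of $X$ reach their coordinatewise maximum by such moves, so $\omega$ is constant. Therefore
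\begin{equation}\label{eq:h}
\tau(x,e)=h(\Lambda(x_N,e)),\qquad\text{where } h(\lambda)=\tau(\one_1,\lambda).
\end{equation}
The function $h$ is continuous and strictly monotone, as noted at the start of the proof of Lemma \ref{lem:core}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:FKN}]
ESS and PS satisfy the respective axioms. For uniqueness, apply Theorem \ref{thm:main} and Proposition \ref{prop:index}. If the surplus is an index for $\Phi(f)$ for some $f\in\cR$, then \eqref{eq:h} gives $\ell_\lambda(t)-t=h(\lambda)$ for all $t\in T$. So $a\equiv1$, and $\Phi=ESS$. If the ratio is an index, then $\ell_\lambda(t)/t=h(\lambda)$ for all $t>0$. So $b\equiv0$, and $\Phi=PS$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:convex}]
The mixture equals $G\circ\pi_f$, where, with $t=x_N$,
\[
G_i(x,e)=\Bigl(\theta+(1-\theta)\frac{e}{t}\Bigr)x_i+\frac{\theta(e-t)}{n}.
\]
This function satisfies \eqref{eq:dec}. If the mixture had an index, Lemmas \ref{lem:reduce} and \ref{lem:core} would apply. The pair $(a,b)$ would equal $(2-\theta,\theta)$ at $\Lambda(1,2)$ and $((3-\theta)/2,2\theta)$ at $\Lambda(4,6)$. From the first pair to the second, $a$ strictly decreases and $b$ strictly increases. This contradicts Lemma \ref{lem:core}(iii).
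\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Theorem \ref{thm:main} and Proposition \ref{prop:index}, every operator in the class has $G_i(x,e)=a(\lambda)x_i+b(\lambda)/n$ with $\lambda=\Lambda(x_N,e)$. By (PE), $G(x,1)=x$ on $H_1$, so $a(1)=1$ and $b(1)=0$.

(1) Since $a$ is constant, $a\equiv1$ and $\Phi=ESS$. Conversely, ESS satisfies the axioms.

(2) As $f^*$ is linear and regular, (H) gives $G(kx,ke)=kG(x,e)$ for all $k>0$. Let $x$ range over $H_1$, take $e=\lambda$, and put $\mu=\Lambda(k,k\lambda)$. Comparing coefficients yields $a(\mu)=a(\lambda)$ and $b(\mu)=kb(\lambda)$. Since $\mu=a(\mu)+b(\mu)$, we obtain
\[
b\bigl(a(\lambda)+kb(\lambda)\bigr)=kb(\lambda)\qquad\text{for all } \lambda\in\R \text{ and } k>0.
\]
The set $I=\{\lambda\mid b(\lambda)=0\}$ is a closed interval containing $1$, because $b$ is continuous and nondecreasing. On $I$ we have $a(\lambda)=\lambda$. If $b(\lambda)>0$, the last display says that $b(a(\lambda)+y)=y$ for all $y>0$, and by continuity also for $y=0$. So $a(\lambda)=\max I<\lambda$. Likewise, $b(\lambda)<0$ implies $a(\lambda)=\min I>\lambda$. Hence $a=\pr_I$. The identity $G(x,e)=tG(x/t,e/t)$, with $t=x_N$, now shows that $\Phi=\Phi^I$.

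Conversely, let $I$ be a closed interval containing $1$. The functions $a=\pr_I$ and $b(\lambda)=\lambda-\pr_I(\lambda)$ are nondecreasing. For $r=\pr_I(e/t)$ and $t>0$, the point $r+t(e/t-r)$ also has projection $r$. Consequently
\begin{equation}\label{eq:Lam}
\Lambda(t,e)=e+(1-t)\pr_I(e/t),
\end{equation}
and $\Phi^I$ has form (2) of Theorem \ref{thm:main} with $\beta_i=b/n$. Axioms (EDS), (PE) and (H) are immediate from the definition of $\Phi^I$.

(3) The surplus and the ratio are differentiable indices for $ESS(f^*)$ and $PS(f^*)$, respectively. The linear map that extends $\pi_{f^*}$ is onto $\R^{n+1}$, so it has a linear right inverse. In particular, some direction raises $v(N)$ and leaves $f^*(v)$ unchanged. Both indices have a nonzero derivative in that direction, so they are smooth.

Now let $I$ be neither $\{1\}$ nor $\R$. Then $I$ has nonempty interior and a finite endpoint $r$. Suppose that $\sigma=\tau\circ\pi_{f^*}$ is a differentiable index for $\Phi^I(f^*)$. Composing $\sigma$ with the right inverse shows that $\tau$ is differentiable, and hence so is the function $h$ in \eqref{eq:h}. By \eqref{eq:Lam}, for $e$ near $2r$, $\Lambda(2,e)$ equals $e/2$ on one side of $2r$ and $e-r$ on the other. The differentiable function $e\mapsto\tau(2\one_1,e)=h(\Lambda(2,e))$ therefore has one-sided derivatives $h'(r)/2$ and $h'(r)$ at $2r$. Thus $h'(r)=0$.

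By \eqref{eq:Lam}, the map $v\mapsto\Lambda(f^*_N(v),v(N))$ is locally Lipschitz, and $\sigma$ is its composition with $h$. So the derivative of $\sigma$ vanishes at every game with $\pi_{f^*}(v)=(2\one_1,2r)$. Hence $\sigma$ is not smooth.
\end{proof}

\section{Proofs in Section \ref{sec:semi}}\label{app:semi}

\begin{proof}[Proof of Theorem \ref{thm:semi}]
For a weight vector $p$ and $s=1,\dots,n-1$, define
\[
m_s(p)=\binom{n-1}{s-1}p_{s-1}-\binom{n-1}{s}p_s,
\qquad
d_s(p)=\binom{n-2}{s-1}(p_{s-1}+p_s).
\]
Pascal's rule and the normalization of $p$ give $\sum_s d_s(p)=1$.

Take numbers $e,c_1,\dots,c_{n-1}$ and vectors $u^1,\dots,u^{n-1}\in\R^n$ with $u^s_N=0$. Consider the game with $v(N)=e$ and
\[
v(S)=\frac{se}{n}+c_s+\sum_{j\in S}u^s_j\qquad\text{for } |S|=s\in\{1,\dots,n-1\}.
\]
In $\psi^p_i(v)$, a coalition $S$ of size $s$ has coefficient $p_{s-1}$ if $i\in S$, and $-p_s$ otherwise. Summing $\sum_{j\in S}u^s_j$ over the coalitions of size $s$ that contain $i$ gives $\binom{n-2}{s-1}u^s_i$. Summing over those that do not contain $i$ gives the negative of this number. Therefore
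\begin{equation}\label{eq:semi}
\psi^p(v)=\Bigl(\frac{e}{n}+\sum_{s=1}^{n-1}m_s(p)c_s\Bigr)\one+\sum_{s=1}^{n-1}d_s(p)u^s.
\end{equation}
So the numbers $c_s$ control the total, and the vectors $u^s$ control the deviations from the mean.

We first translate condition (3). The kernel of the linear map $m$ is spanned by the Shapley weights $p^{Sh}$. By normalization, $m(p)\ne0$ for $p\ne p^{Sh}$, and
\[
m(q)=\mu\,m(p)\iff q=\mu p+(1-\mu)p^{Sh}.
\]
Thus $m(p)$ and $m(q)$ are linearly dependent exactly when $\psi^p$ and $\psi^q$ lie on one line through the Shapley value. Next, for every game $w$ and all $i\ne j$,
\[
\psi^p_i(w)-\psi^p_j(w)=\sum_{S\subseteq N\setminus\{i,j\}}(p_{|S|}+p_{|S|+1})\bigl(w(S\cup\{i\})-w(S\cup\{j\})\bigr).
\]
These differences and efficiency determine $ESS(\psi^p)$. So $d(p)=d(q)$ implies $ESS(\psi^p)=ESS(\psi^q)$. The converse follows from \eqref{eq:semi}.

Equation \eqref{eq:semi} has three consequences for members of $\mathcal{S}$, which we identify with their weight vectors and their benchmarks.
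\begin{itemize}
\item[(a)] Every $p$ is regular. Given $(x,e)\in\R^{n+1}$, take $u^s=x-(x_N/n)\one$ for all $s$, and use $m(p)\ne0$ to choose the $c_s$ so that the total is $x_N$.
\item[(b)] If $m(p)$ and $m(q)$ are linearly independent, then $p$ and $q$ overlap. Take the same $u^s$, and choose the $c_s$ so that both totals are $x_N$.
\item[(c)] If in addition $d(p)\ne d(q)$, then $p$ and $q$ are independent benchmarks. Indeed, distinct vectors whose coordinates sum to one are linearly independent. So $\sum_s d_s(p)u^s$ and $\sum_s d_s(q)u^s$ can be any two vectors with zero sum.
\end{itemize}

\noindent(3)$\Rightarrow$(2). Choose $p,q\in\mathcal{S}$ with $d(p)\ne d(q)$. If $m(p)$ and $m(q)$ are proportional, then by (3) there is $q'\in\mathcal{S}$ such that $m(q')$ is proportional to neither, and $d(q')$ differs from at least one of $d(p)$ and $d(q)$. In either event $\mathcal{S}$ contains a pair as in (c), which gives (R1). The nonzero vector $m$ of any member cannot be proportional to those of both members of the pair. By (b), every member overlaps one of the two, which gives (R2). Condition (R3) is trivial.

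\medskip\noindent(2)$\Rightarrow$(1). This is Theorem \ref{thm:main}.

\medskip\noindent(1)$\Rightarrow$(3). Suppose that (3) fails. By (a) and Example \ref{ex:exp}, it suffices to show that $\Psi$ satisfies (EES) on $\D$. Let $f,g\in\D$ be distinct, and let $f_N(v)=g_N(v)$.

If all members of $\mathcal{S}$ have the same ESS extension, then $f(v)=g(v)$, so $\Psi(f)(v)=\Psi(g)(v)$. Otherwise all members lie on a line through the Shapley value. Then $g_N(v)-v(N)=\mu\,(f_N(v)-v(N))$ for some $\mu\ne1$, so both totals equal $v(N)$. Hence $\Psi(f)(v)=f(v)$ and $\Psi(g)(v)=g(v)$. In both situations, $f_i(v)=g_i(v)$ implies $\Psi_i(f)(v)=\Psi_i(g)(v)$.

\medskip
Finally, the stand-alone value has $m=d=(1,0,\dots,0)$. The Banzhaf value has $d_{n-1}>0$ and $m_{n-1}=(n-2)2^{1-n}\ne0$. As $n-1\ge2$, condition (3) holds whenever $\mathcal{S}$ contains both.
\end{proof}

\section{Proofs in Section \ref{sec:disc}}\label{app:disc}

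\begin{proof}[Proof of Proposition \ref{prop:local}]
ESS and PS satisfy the respective axioms. Let $\Phi$ satisfy them too. On $\F$, let $c$ denote the surplus and put $r(c)=1$. On $\F_+$, let $c$ denote the ratio and put $r(c)=c$.

The situational axiom for $f^0$ gives $\Phi_i(f^0)(w)=\gamma_i(w(\{i\}),c)$ for some functions $\gamma_i$. Since $n\ge2$, every $(x,c)\in X\times\R$ arises from some game $w$. By efficiency, $\sum_k(\gamma_k(x_k,c)-r(c)x_k)$ does not depend on $x\in X$. Any two values of $x_i$ are compatible with the same, sufficiently large, other coordinates. Hence $\gamma_i(y,c)=r(c)y+\beta_i(c)$ for some function $\beta_i$.

Now take any $f$ and $v$. Choose $w$ with $f^0(w)=f(v)$ and $w(N)=v(N)$, and let $g$ be the constant benchmark with value $f(v)$. By (L), the situational axiom for $g$, and (L) again,
\[
\Phi(f)(v)=\Phi(g)(v)=\Phi(g)(w)=\Phi(f^0)(w)=r(c)f(v)+\beta(c),
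\]
where $c$ is the surplus or the ratio of $f$ at $v$. Applying (ET) to the constant benchmark $\one$ gives $\beta_1=\dots=\beta_n$. Efficiency then shows that $\Phi$ is ESS on $\F$ and PS on $\F_+$.
\end{proof}

\end{document}
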